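# A Coupling Proof of the Unbiasedness of Pairwise Differentiable Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Differentiable Gradient Descent (PDGD) trains a ranker on document preferences inferred from clicks. Oosterhuis and de Rijke showed that its expected gradient is a weighted sum over document pairs, with every weight signed according to the user's preference. Their proof computes the probability of an inferred preference separately for three arrangements of the pair. We give a proof that needs neither these probabilities nor the three cases. We exchange the two documents while keeping the user's randomness fixed, which turns every wrongly inferred preference into a correct one of the same weight. The argument also applies to several models with dependent clicks, where the original product formulas fail.

## 1 Introduction

Search engines and recommender systems can improve their rankings by observing what users click. Online Learning to Rank (OLTR) does this after every impression. Clicks reflect the position of a document as well as its relevance, so an OLTR method needs a guarantee that its updates follow what users prefer.

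For PDGD, this guarantee is the unbiasedness theorem of Oosterhuis and de Rijke [10]. Its proof compares each ranking with the one in which two documents are exchanged. Two things make the comparison laborious:

1. Whether an unclicked document counts as observed can depend on clicks elsewhere in the list. The probability of an inferred preference therefore has three different formulas, depending on the order and distance of the pair.
2. Each formula must be compared with its exchanged version, once for equally preferred documents and once for a strict preference.

Both can be avoided by comparing individual impressions instead of their probabilities. The documents that PDGD counts as observed are the last clicked document and those on which that click is allowed to depend. Exchanging two of the latter therefore leaves the last click in place.

We address two research questions:

**RQ1** Can the full theorem be proved without computing the probability of an inferred preference?

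**RQ2** To what extent does the theorem depend on clicks being independent?

## 2 Related Work

### 2.1 Pairwise preferences from clicks

Joachims [5] interpreted a click as a preference over skipped documents. Radlinski and Joachims [12] removed presentation bias from such preferences by randomly exchanging adjacent results. Oosterhuis and de Rijke [9] later paired each list with an exchanged copy to analyze a multileaving method.

### 2.2 Exchange and coupling arguments

Exchanging two items is also a standard step in ranking bandits, for example in the analyses of TopRank [6] and UniRank [4]. Inequality (4) below is a qualitative analogue of the exchange assumption of TopRank. Those arguments compare the clicks on the two items alone, whereas in PDGD a click on a third item can decide whether the pair counts.

Generating two sets of clicks from the same uniform variables is the usual monotone coupling of Bernoulli variables [7].

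### 2.3 PDGD and its analysis

The algorithm, the theorem and the assumptions are due to Oosterhuis and de Rijke [10]; see also [8, Chapter 3]. So is the symmetry of the reweighted ranking probabilities, which we rederive in Step 1 of our proof. It is the same identity as detailed balance for Barker's acceptance rule [2].

Their follow-up paper [11] notes that the theorem holds whenever the probabilities of opposite inferences in exchanged rankings are correctly ordered. This takes the conclusion of the case analysis as a hypothesis. Ai et al. [1] work through lists of two documents, where no third click can occur.

What we add is a short replacement for that case analysis, valid for lists of any length.

## 3 Method

Section 3.1 recalls the gradient estimate, and Section 3.2 states and proves the theorem. Table 1 collects the notation.

**Table 1: Notation.**

| Notation | Description |
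|---|---|
| $a,b,d\in D$ | documents |
| $R=(R_1,\dots,R_K)$ | displayed ranking |
| $R^*$ | $R$ with $a$ and $b$ exchanged |
| $C_i(R)$ | context of rank $i$ |
| $p_i(R)$ | click probability at rank $i$ |
| $a>_{rel}b$, $a=_{rel}b$ | user preference, user indifference |
| $a>_{\mathbf c}b$ | preference inferred from clicks |

### 3.1 Pairwise Differentiable Gradient Descent

Fix a query, a finite document set $D$, a list length $2\le K\le |D|$ and a differentiable scoring function $f_\theta$. PDGD displays a ranking of $K$ distinct documents, drawn from the Plackett–Luce distribution

$$
P(R)=\prod_{i=1}^K\frac{e^{f_\theta(R_i)}}{\sum_{d\in D\setminus\{R_1,\dots,R_{i-1}\}}e^{f_\theta(d)}}>0 .
$$

If the last click in the list is at rank $\ell$, the ranks up to $\min(\ell+1,K)$ count as *observed*. PDGD infers $a>_{\mathbf c}b$ when $a$ is clicked and $b$ is observed but not clicked.

For a pair $a\ne b$, let $R^*$ be the ranking obtained from $R$ by writing $b$ for $a$ and $a$ for $b$. The gradient estimate is

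$$
g=\sum_{a>_{\mathbf c}b}\rho(a,b,R)\,h_{a,b}\,\bigl(\nabla f_\theta(a)-\nabla f_\theta(b)\bigr), \tag{1}
$$

where

$$
\rho(a,b,R)=\frac{P(R^*)}{P(R)+P(R^*)},\qquad
h_{a,b}=\frac{e^{f_\theta(a)}e^{f_\theta(b)}}{\bigl(e^{f_\theta(a)}+e^{f_\theta(b)}\bigr)^2}.
$$

Both factors are positive and symmetric in $a$ and $b$.

### 3.2 Unbiased gradient estimation

For each pair, exactly one of $a>_{rel}b$, $a=_{rel}b$ and $a<_{rel}b$ holds. We write $a\ge_{rel}b$ if one of the first two does.

**Theorem 1** (Oosterhuis and de Rijke [10]). *Under Assumptions 1–5 below, there is one weight $\alpha_{a,b}=-\alpha_{b,a}$ for each pair of distinct documents such that*

$$
E[g]=\sum_{\{a,b\}\subseteq D}\alpha_{a,b}\bigl(\nabla f_\theta(a)-\nabla f_\theta(b)\bigr) \tag{2}
$$

*and*

$$
a=_{rel}b\iff\alpha_{a,b}=0,\qquad
a>_{rel}b\iff\alpha_{a,b}>0,\qquad
a<_{rel}b\iff\alpha_{a,b}<0. \tag{3}
$$

To sum over ordered pairs instead, halve the weights.

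**Assumptions.** We keep the numbering of [10]. The user is described by click probabilities $p_i(d\mid S)\in[0,1]$, for ranks $i$, documents $d$ and document sets $S$. The *context* of rank $i$ is the set

$$
C_i(R)=\{R_1,\dots,R_{i-1},R_{i+1}\},
$$

with $R_{i+1}$ omitted when $i=K$. Below, $i$, $d$ and $S$ are arbitrary, and $T$ is any set containing neither $a$ nor $b$.

*Assumption 1.* Given $R$, each rank $i$ is clicked independently, with probability $p_i(R):=p_i(R_i\mid C_i(R))$.

*Assumption 2.* If $a=_{rel}b$, then $p_i(a\mid S)=p_i(b\mid S)$.

*Assumption 3.* If $a=_{rel}b$, then $p_i(d\mid T\cup\{a\})=p_i(d\mid T\cup\{b\})$.

*Assumption 4.* If $a>_{rel}b$, then $p_i(a\mid S)>p_i(b\mid S)$.

*Assumption 5.* If $a>_{rel}b$, then $p_i(a\mid T\cup\{b\})>p_i(b\mid T\cup\{a\})$.

Independence is implicit in [10], whose proof multiplies click probabilities at different ranks. Section 4.2 shows that it can be weakened but cannot simply be deleted. Assumption 5 is given as [10] words it and uses it; the formula displayed there has the two contexts interchanged.

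**Proof of Theorem 1.** Fix $a\neq b$. Assumptions 2–5 enter only through the following fact:

$$
R_i=a\ \text{ and }\ a\ge_{rel}b\quad\Longrightarrow\quad p_i(R)\ge p_i(R^*),\ \text{ strictly if } a>_{rel}b. \tag{4}
$$

If $b\notin C_i(R)$, the exchange preserves the context, and (4) is Assumption 2 or 4. Otherwise it turns a context $T\cup\{b\}$ into $T\cup\{a\}$, and (4) is Assumption 5 or, for a tie, Assumption 2 followed by Assumption 3.

Draw thresholds $u=(u_1,\dots,u_K)$ uniformly from $[0,1)^K$, independently of $R$, and let rank $i$ be clicked exactly when $u_i<p_i(R)$. These clicks have the distribution of Assumption 1. Call $(R,u)$ an *impression*, and call the involution $(R,u)\mapsto(R^*,u)$ the *swap*. Let $A$ be the set of impressions with $a>_{\mathbf c}b$, and $B$ the set with $b>_{\mathbf c}a$.

*Step 1: the swap preserves mass.* Give an event $X$ the mass

$$
\mu(X)=E\bigl[\rho(a,b,R)\mathbf 1_X\bigr]
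=\sum_R\frac{P(R)P(R^*)}{P(R)+P(R^*)}\,\Pr_u\bigl[(R,u)\in X\bigr].
$$

The fraction is symmetric in $R$ and $R^*$, so the swap preserves $\mu$. Taking expectations in (1) gives (2), with

$$
\alpha_{a,b}=h_{a,b}\bigl(\mu(A)-\mu(B)\bigr)=-\alpha_{b,a}.
$$

*Step 2: if $a\ge_{rel}b$, the swap maps $B$ into $A$.* Let $(R,u)\in B$, with $b$ clicked at rank $i$ and $a$ observed but unclicked at rank $j$. Applying (4) to $R^*$ at rank $i$ and to $R$ at rank $j$ gives

$$
u_i<p_i(R)\le p_i(R^*),\qquad u_j\ge p_j(R)\ge p_j(R^*).
$$

So after the swap, $a$ is clicked and $b$ is not. The last click of $(R,u)$ also survives. Unless it is the click at rank $i$, it is on a third document whose context consists of all other observed documents. That set contains both $a$ and $b$, so the swap leaves it unchanged. Hence rank $j$ is still observed, and $(R^*,u)\in A$.

*Step 3: if $a>_{rel}b$, the image of $B$ misses a part of $A$ of positive mass.* Take one ranking $R=(a,b,\dots)$ and all $u$ with

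$$
p_1(R^*)\le u_1<p_1(R),\qquad u_2\ge p_2(R).
$$

These impressions have positive mass, since (4) gives $p_1(R^*)<p_1(R)$ and $p_2(R)<p_2(R^*)\le1$. They lie in $A$. Their swaps have no click on $b$, and so do not lie in $B$.

By Steps 1 and 2, $a\ge_{rel}b$ implies $\alpha_{a,b}\ge0$, and Step 3 makes this strict when $a>_{rel}b$. By antisymmetry, $\alpha_{a,b}=0$ when $a=_{rel}b$ and $\alpha_{a,b}<0$ when $a<_{rel}b$. The three alternatives are exhaustive, so the converses in (3) follow. ∎

Thus the answer to **RQ1** is yes.

## 4 Results and Analysis

The proof of Theorem 1 is complete. We now compare it with the original and turn to **RQ2**.

### 4.1 Comparison with the original proof

Both proofs use the exchanged ranking and the symmetry in Step 1. From there, the proof in [10] derives three product formulas for $P(a>_{\mathbf c}b\mid R)$. One of them contains the probability of an additional click, which needs its own invariance argument. Each formula is then checked for ties and for strict preferences.

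Step 2 replaces this with one inclusion of events. It does not ask which document is ranked higher or whether the two are adjacent, and it treats ties and strict preferences together.

Checking strictness on a single ranking also avoids a small inaccuracy. The original proof asserts that $a>_{rel}b$ implies

$$
P(a>_{\mathbf c}b\mid R)>P(b>_{\mathbf c}a\mid R^*)
$$

in every arrangement of the pair. But if $R=(a,d,b)$ and $d$ is never clicked, both sides are zero. The theorem needs only the weak inequality in general, and the strict one somewhere.

### 4.2 Dependent clicks

Because Step 2 treats one impression at a time, the proof applies to users for whom the product formulas fail.

**Proposition 2.** *Conclusions (2) and (3) also hold for each of the following users.*

1. *Correlated thresholds. Assumptions 2–5 hold, and rank $i$ is clicked exactly when $u_i<p_i(R)$. The vector $u$ is independent of $R$ and has any joint distribution with uniform marginals.*
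2. *Sequential examination. There is a function $r:D\to[0,1]$ with $r(a)>r(b)\iff a>_{rel}b$. Rank $i$ is clicked exactly when it is examined and $u_i<r(R_i)$, where $u$ is uniform on $[0,1)^K$ and independent of $R$. Whether rank $i$ is examined is determined by $i$, the set of clicked ranks above it, and a random variable $v$ independent of $(R,u)$. Rank 1 is examined with positive probability.*

**Proof.** For the first user, Steps 1 and 2 are unchanged. In Step 3, take $R=(a,b,\dots)$. The event $p_1(R^*)\le u_1<p_1(R)$ has positive probability. On it, $a$ is clicked in $(R,u)$ and $b$ is unclicked in $(R^*,u)$, so neither impression lies in $B$ or in its image. One of them lies in $A$. This is $(R,u)$ if $u_2\ge p_2(R)$, and otherwise it is $(R^*,u)$, because then $u_2<p_2(R)<p_2(R^*)$. So the image of $B$ again misses positive mass in $A$.

For the second user, include $v$ in the impression and keep it fixed under the swap. Step 1 is unchanged. For Step 2, take an impression in $B$. We show by induction down the list that the swap preserves the set of clicked ranks. If the clicks above a rank are unchanged, so is its examination. Since $r(a)\ge r(b)$, the click on $b$ then becomes a click on $a$, and the non-click on $a$ becomes a non-click on $b$. Every other rank keeps its document and hence its outcome. So the swapped impression lies in $A$. For Step 3, use $R=(a,b,\dots)$ with rank 1 examined, $r(b)\le u_1<r(a)$ and $u_2\ge r(b)$. ∎

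The second class includes the position-based, user browsing and dependent click models [3], and all three users simulated in [11]. We make no claim about cascades whose stopping probability depends on the clicked document, such as the navigational and informational users simulated in [10]. These also fall outside Assumption 1.

Some condition on the joint distribution of clicks is necessary, as the next example shows.

**Example 3.** Let $D=\{a,d,b\}$ and $K=3$, with all documents equally preferred and all click probabilities equal to $1/2$. Take a linear model at $\theta=0$ with $\nabla f_\theta(a)\ne\nabla f_\theta(b)$. Then $P(R)=1/6$, $\rho=1/2$ and $h=1/4$ throughout.

With independent clicks, Theorem 1 gives $E[g]=0$. In the ranking $(a,d,b)$, the opposite inferences on each adjacent pair cancel in expectation, while $a>_{\mathbf c}b$ has probability $1/8$ and $b>_{\mathbf c}a$ has probability $1/4$.

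Now let a single fair coin decide all three clicks in this one ranking. No marginal click probability changes, but the ranking no longer produces any inference. Removing its contribution leaves

$$
E[g]=\frac16\cdot\frac12\cdot\frac14\cdot\Bigl(\frac14-\frac18\Bigr)\bigl(\nabla f_\theta(a)-\nabla f_\theta(b)\bigr)\ne0,
$$

whereas (2) and (3) would force $E[g]=0$.

This answers **RQ2**. Independence can be replaced by either condition of Proposition 2, but the five assumptions are not sufficient if they are read as statements about marginal click probabilities only.

## 5 Conclusion

We have proved the unbiasedness theorem for PDGD with a mass-preserving swap that sends wrong inferences to correct ones. The proof needs no formula for the probability of an inference and no case analysis of the positions of the pair. It also carries over to correlated thresholds and to several standard examination models.

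The theorem concerns the signs of the pair weights and does not by itself imply convergence to an optimal ranker. Our proof expresses each positive weight, up to the factor $h_{a,b}$, as the mass of the correct inferences that the swap leaves unmatched. Future work could estimate this mass to obtain quantitative guarantees, or determine which relevance-dependent stopping rules preserve the signs.

## References

[1] Q. Ai, T. Yang, H. Wang, and J. Mao. Unbiased Learning to Rank: Online or Offline? *ACM Transactions on Information Systems*, 2021. arXiv:2004.13574.

[2] A. A. Barker. Monte Carlo Calculations of the Radial Distribution Functions for a Proton-Electron Plasma. *Australian Journal of Physics* 18, 1965.

[3] A. Chuklin, I. Markov, and M. de Rijke. *Click Models for Web Search*. Morgan & Claypool, 2015.

[4] C.-S. Gauthier, R. Gaudel, and E. Fromont. UniRank: Unimodal Bandit Algorithm for Online Ranking. In *ICML*, 2022. arXiv:2208.01515.

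[5] T. Joachims. Optimizing Search Engines Using Clickthrough Data. In *KDD*, 133–142, 2002.

[6] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A Practical Algorithm for Online Stochastic Ranking. In *NeurIPS*, 2018. arXiv:1806.02248.

[7] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[8] H. Oosterhuis. *Learning from User Interactions with Rankings: A Unification of the Field*. PhD thesis, University of Amsterdam, 2020. arXiv:2012.06576.

[9] H. Oosterhuis and M. de Rijke. Sensitive and Scalable Online Evaluation with Theoretical Guarantees. In *CIKM*, 77–86, 2017. arXiv:1711.09454.

[10] H. Oosterhuis and M. de Rijke. Differentiable Unbiased Online Learning to Rank. In *CIKM*, 1293–1302, 2018. arXiv:1809.08415.

[11] H. Oosterhuis and M. de Rijke. Optimizing Ranking Models in an Online Setting. In *ECIR*, 2019. arXiv:1901.10262.

[12] F. Radlinski and T. Joachims. Minimally Invasive Randomization for Collecting Unbiased Preferences from Clickthrough Logs. In *AAAI*, 2006. arXiv:cs/0605037.
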